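# Two Lists Are Complete for Involutive MCMC on Discrete Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a probabilistic programming system gives up by offering one built-in Metropolis-Hastings sampler instead of programmable kernels. Equivalent programs can drive a sampler in different ways, so the question is which kernels the sampler can imitate once the program is rewritten.

The answer depends on how the sampler reuses the previous run. We prove that the InferX sampler of Hur, Nori, Rajamani and Samuel, which keeps one list of values per variable, is complete in the following sense. Given a program and an involutive MCMC kernel for it, both with discrete draws, we construct an equivalent program with two sampled variables. On that program InferX, with one fixed choice of proposal distributions, retains a universal constant fraction of the kernel's spectral gap.

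We also prove an exponential separation from samplers that use one list, stack addresses or random seeds. Relative to a black-box primitive on n-bit strings, there are a prior and a family of observations for which the two-variable program needs O(1) steps. Every reversible sampler of the other kinds has average error at least 1/3 for 2^{n/5} steps. This holds for all rewritings of the prior and all proposals of size and running time up to 2^{Ω(n)}, provided that neither reads the observation.

## 1 Introduction

Probabilistic programming systems take two approaches to Markov chain Monte Carlo (MCMC). In the first, the user writes a model and the system applies a built-in Metropolis-Hastings (MH) sampler [4, 14, 23]. In the second, the user also programs the kernel [9, 18], because generic moves can be very slow. The standard format for such kernels is involutive MCMC, which covers most reversible MH methods in use [1, 9, 19].

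A built-in sampler must decide which value of the previous run to reuse at each draw of the current run. Hur, Nori, Rajamani and Samuel [14] match the i-th draw of a variable with its i-th draw in the previous run, wherever in the program it took place. They show that the resulting algorithm, InferX, is an instance of MH. They also argue that naming draws by their location in the program is inadequate.

Correctness does not separate these designs, since locations extended with loop counters also yield valid MH samplers. Performance on a fixed program says little either, since a program that suits one design badly can often be rewritten. We therefore compare samplers up to rewritings that preserve the denotational semantics.

Our first result is that programmable inference can be compiled into the model (Theorem 4.1). For discrete draws, any involutive kernel can be placed in dead code so that InferX, with suitable fixed proposal distributions, loses only a constant factor in spectral gap. The compiled program samples two variables. The transformation does not read the observation, unless the kernel itself does, and needs no bound on the mixing time. A mistake in the kernel cannot change the meaning of the program.

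Our second result is that the main alternatives lack this power when the kernel may call a black-box function (Theorem 5.1). The bound covers reversible samplers that match draws in an order-preserving way, including lightweight MH with stack addresses and InferX with one variable. It also covers those that reuse random seeds. They need exponentially many steps under every rewriting of subexponential size and running time, as long as the observation is consulted only to accept or reject. Some computational restriction is necessary for such a bound (Proposition 5.3).

## 2 Overview

We introduce both results on one model. Let X = {0,1}ⁿ, and let g₁, …, g_d be perfect matchings of X, given as primitive functions. We think of them as moves known to the modeller. The prior is `out ~ Uniform(X)`. The observation says that `out` is one of two points a and a′ = g_r(a), so each has posterior probability 1/2.

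A hand-written kernel that tries a random matching moves between a and a′ with probability at least 1/d. A sampler that redraws `out` does so with probability 2⁻ⁿ.

**Example 1 (a proposal in dead code).** In Figure 1, `Near(v)` returns v with probability 1/2 and otherwise applies a random matching to v. Both branches leave `out` uniform, so the program is equivalent to the original one.

```
1: c ~ Bernoulli(0.5);
2: if (c) then { x ~ Uniform(X); y ~ Near(x); out = x; }
3: else        { y ~ Uniform(X); x ~ Near(y); out = y; }
4: observe(out == a || out == a');
5: return out;
```
**Figure 1** A prior that carries its own proposal.

Suppose that InferX keeps or redraws each value with constant probability, and that the previous run had c = true and x = a. One step can redraw the unused variable y and obtain a′. The next can flip c and keep both x and y. The same two values are now explained in the opposite order, the acceptance ratio is 1, and `out` becomes a′. The probability of these two steps is bounded below independently of n.

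Removing the dead draws, as a slicer [15] would, destroys this effect.

**Example 2 (rewriting for other samplers).** Under stack addresses, the draws on lines 2 and 3 are unrelated, and the move is lost. One might try to recover it by rewriting the prior again, for instance by drawing a starting point and then walking along the matchings.

Consider any such rewriting. A run that satisfies the observation encounters one of a and a′ before the other. We call that point the *gate* of the run. The output has d edges and was first reached along at most one of them. So, for a typical observation, the output is usually the gate.

To change the output for long, the sampler must therefore change the gate. If draws are matched in order, we can execute the old and the new run together and stop each at its gate. This produces a and a′ without ever evaluating a matching at either point, which is exponentially unlikely for random matchings. Figure 1 escapes the argument because the new run begins with a value that the old run drew last.

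## 3 Probabilistic Programs

We use the language Prob of [14]. It has assignments, draws `v ~ Dist(θ)`, observe statements, sequencing, conditionals and loops. Its denotational semantics ⟦S⟧(f)(σ) is the unnormalized expectation of f after executing S from state σ. We allow sequences as deterministic data and assume termination with probability 1. In this section and the next, all draws are integer valued.

We write programs as `S; observe(φ); return E`, where S has no observe statements. Any program can be put in this form by making a failed observation set a flag and skip the remaining code.

A *run* is an execution of S of positive probability. It is determined by the sequence of values drawn. We write p(t) for the probability of run t. The posterior π is p conditioned on φ, which we assume to have positive probability.

**InferX.** The sampler stores, for each variable, the list of values drawn for it in the previous run. It proposes a new run by executing the program. At the i-th draw of a variable, with distribution Δ, it samples from Prop(Δ, v) if the old list has an i-th entry v. Otherwise it samples from Δ.

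The choice of Prop is left open in [14]. We use the *keep-or-redraw* proposal with rate ρ:

Prop(Δ, v) = (1 − ρ)·Dirac(v) + ρ·Δ.

The rate may depend on Δ. An execution that meets a value of probability zero is abandoned and rejected.

Let Q(t, t′) be the probability of proposing t′ from t. InferX accepts with the MH ratio [14, Appendix B]. Its kernel K therefore satisfies, for distinct runs of positive posterior probability,

J(t, t′) := π(t)K(t, t′) = min{ π(t)Q(t, t′), π(t′)Q(t′, t) }.  (1)

We study the chain on these runs. Finding a first run that satisfies φ is a separate problem.

**Spectral gap.** The Dirichlet form of a reversible kernel is 𝓔(f) = Σ J(t, t′)(f(t) − f(t′))², summed over unordered pairs of runs. The kernel has *gap at least γ* if 𝓔(f) ≥ γ Var_π(f) for all square-integrable f. By the spectral theorem, the average f̂ of f over κ consecutive states of the stationary chain then satisfies

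E (f̂ − E_π f)² ≤ 2 Var_π(f)/(γκ).  (2)

**Involutive kernels.** An involutive kernel for S has two parts [9, 19, 21].

The first is an observe-free statement U. It may read the run s of S and writes only to its own variables. We write q(u | s) for the probability of its run u.

The second is a terminating deterministic procedure h. It maps the set Z = {(s, u) : p(s)q(u | s) > 0} to itself and is its own inverse there.

From s, the kernel draws u, computes (s′, u′) = h(s, u), and moves to s′ with probability

min{ 1, π(s′)q(u′ | s′) / (π(s)q(u | s)) }.

Ordinary MH is the case in which u is a proposed run and h swaps s with u.

## 4 Algorithm

Algorithm 1 turns S, U and h into a statement S\* that samples only two fresh variables, x and y. The notation S[x] stands for S with every draw `v ~ Dist(θ)` replaced by `x ~ Dist(θ); v = x`, and with the drawn values logged in s. Likewise U[x] logs its values in u.

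We extend h with a bit that allows the kernel to stay put:

h\*(s, u, 0) = (s, u, 0),  h\*(s, u, 1) = (h(s, u), 1).

`Digit` is the uniform distribution on {0, 1, 2, 3}, under a name that S and U do not use.

**Algorithm 1** The statement S\* = Compile(S, U, h, m).
```
1: c = 0;
2: repeat m times { x ~ Digit; c = (c + x) mod 4; }
3: if      (c == 0) then S[x]
4: else if (c == 1) then { S[x]; Dead(x, y) }
5: else if (c == 2) then { S[y]; Dead(y, x) }
6: else                  S[y]

where Dead(x, y) abbreviates
7: U[x];
8: x ~ Bernoulli(0.5); b = x;
9: for each value v in h*(s, u, b), in order: y ~ Dirac(v)
```

We call c the *phase*. One move of the given kernel corresponds to three changes of phase.

1. From phase 0 to phase 1, the old lists run out. InferX therefore draws u afresh and writes the proposed run into the list of y.
2. From phase 1 to phase 2, it keeps both lists but reads them in the opposite order. Because h\* is an involution, every Dirac draw finds the value it expects.
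3. From phase 2 to phase 3, it discards the old run.

The parameter m only makes changes of phase more frequent. The *reduced run* is the run with the m digits replaced by c. For m = 1 it is the run itself.

**Theorem 4.1.** *Let S and U have discrete draws, and let (U, h) be an involutive kernel for S. Then ⟦S\*⟧(f) = ⟦S⟧(f) for every function f of the original variables.*

*Moreover, let φ be any observation for which the kernel has gap at least γ, where 0 < γ ≤ 1. Run InferX on `S*; observe(φ)`.*

*(a) If m = 1, the rate is 1 for `Digit`, and the rate is 0 for all other distributions, then InferX has gap at least γ/320.*

*(b) Suppose that S and U together make at most N draws. If all distributions have the same rate 0 < ρ ≤ 1/(2N + 3), and m = ⌈1/ρ⌉, then the reduced runs form a reversible Markov chain with gap at least γ/1400.*

Part (a) allows unbounded loops. Part (b) shows that the sampler need not treat the phase specially. The return value depends only on the reduced run, so (2) applies in both cases.

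A step executes each of S, U and h at most once. With ρ = 1/(2N + 3) it makes O(N) further draws. The equality of semantics does not use the fact that h is an involution, so a faulty h that terminates can affect convergence but not the target distribution. The proof is in Appendix A.

## 5 Comparison with Other Samplers

We return to the model of Section 2. Programs may call the functions g = (g₁, …, g_d), and nothing else in the language depends on g. An *edge* is a pair e = (r, {a, a′}) with g_r(a) = a′. We write v ∈ e if v is one of its endpoints.

A *rewriting* is an observe-free statement S that leaves a uniform element of X in `out`. Its draws may now be discrete or continuous. Let π_e be the posterior of `S; observe(out ∈ e)`. Neither S nor the proposal Q may depend on e, and Q calls g only by executing S. We consider two kinds of proposals.

**Order-preserving proposals.** Every draw has an address, computed from the execution so far. No run repeats an address, and any two runs contain their common addresses in the same order.

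The proposal draws a parameter ξ independently of the old run, and then executes S. At a draw with address α, it samples from an arbitrary distribution. This distribution may depend on ξ, on the new execution so far, and on whether α occurs in the old run. If α does occur, it may also depend on the old run up to and including that draw.

Positions in a single list are such addresses. This covers the sampler of [4], and InferX with any Prop on programs with one sampled variable.

Stack addresses [23], without memoization, are also order preserving. Such an address is a path through the syntax tree, annotated with loop counters and call sites. Two addresses of one run first differ at a sequential composition or at a loop counter, and that difference fixes their order in every run.

**Seed-based proposals.** A *seed* supplies the value of each draw as a function of the execution so far. A proposal is seed based if it comes with a random pair of seeds (ω, ω′) that satisfies two conditions:

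- the law of (ω, ω′) does not depend on g;
- a run from the prior and the run proposed from it are jointly distributed as the runs of S on ω and ω′.

The state of the chain may be the seed itself. This covers Crank–Nicolson proposals on Gaussian noise [8] and the all-sites mutation of [10]. It also covers keep-or-redraw InferX with any number of variables, when each variable always has the same fixed distribution.

**The lower bound.** We call a pair (S, Q) *T-bounded* if S is a rewriting, every run makes at most T draws and fewer than T/2 calls, and Q is of one of the two kinds above. Other computation is free.

A kernel K_e is *based on Q* if it is reversible with respect to π_e, and K_e(t, B) ≤ T·Q(t, B) whenever t ∉ B. The acceptance rule is otherwise arbitrary. The factor T admits samplers that pick one draw of the old run to change: take ξ uniform in {1, …, T}.

Start K_e from π_e, and estimate the probability of one endpoint of e by its frequency among κ consecutive states. Let err(e, κ) be the expected distance of this estimate from the true value 1/2. It is always at most 1/2.

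**Theorem 5.1.** *Let d ≥ 2 and T, ℓ ≥ 1 be integers. Fix a family of at most 2^ℓ pairs (S, Q), such as all pairs whose code has fewer than ℓ bits. For all but a fraction 2⁻ⁿ of the choices of g, the following holds. For every pair in the family that is T-bounded for g, all kernels K_e based on Q, and all κ ≥ 1, the average of err(e, κ) over the edges e is at least*

1/2 − 1/d − κ·(8T³ + 2(ℓ + n + 1)T)/2ⁿ.

The rewriting is chosen after g, so it may contain precomputed information about g. The proof is in Appendix B.

**Corollary 5.2.** *Let n ≥ 50 and d = 10. There is a choice of g with both of the following properties.*

*(a) There is a rewriting with two sampled variables, at most 13 draws and at most one call, on which InferX with rate 1/7 has err(e, κ) ≤ 60/√κ for every edge e.*

*(b) Let T, κ ≤ 2^{n/5}. For every T-bounded pair whose code has fewer than ⌊2^{n/5}⌋ bits, and all kernels based on its proposal, the average of err(e, κ) is at least 1/3.*

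*Proof.* For (a), let S draw v uniformly from X, let U draw r uniformly, and put h(v, r) = (g_r(v), r). On the endpoints of an edge this kernel has gap at least 2/d = 1/5. Theorem 4.1(b) with N = 2 gives gap at least 1/7000. By (2), the mean squared error is at most 3500/κ.

For (b), the last term in Theorem 5.1 is at most 9·2^{−n/5} < 0.01. ∎

Thus two features of InferX are both needed here. Draws must be able to change order between runs, and a value must be able to survive a change of its distribution.

**Why a black box is used.** A *toggle* is a map of X that flips one fixed bit when a predicate of the other bits holds. For nonempty A ⊆ X, let K_A be the kernel on A that picks r uniformly and moves from v to g_r(v) if that point is in A.

**Proposition 5.3.** *Let n ≥ 2, and let each g_r be a composition of λ ≥ 2 toggles. There is a rewriting with one sampled variable, n + 1 draws and fewer than λ toggle evaluations, with the following property. Whenever K_A has gap at least γ ∈ (0, 1], InferX with rate 1/n has gap at least γ/(44n²d²λ³) under the observation out ∈ A.*

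The proof is in Appendix C. Every permutation of X is a composition of 2n − 1 toggles, by the rearrangeability of the Beneš network [2]. With unlimited tables for the predicates, one list therefore suffices in this model up to polynomial factors. Theorem 5.1 rules out doing the same with small code and few calls.

## 6 Related work

InferX and its acceptance ratio are due to Hur et al. [14], and stack addresses to Wingate et al. [23]. Later work designs cheaper or more accurate ways to match draws in a given program [16, 22]. Automatic reparameterization [13] searches a particular family of equivalent programs for one that suits the sampler. We know of no earlier completeness theorem for a built-in sampler, and no earlier separation between reuse rules that holds over all small rewritings.

Involutive kernels go back to Tierney [21] and were developed in [1, 9, 19]. Mak et al. [17] extend them to programs with unboundedly many draws. That line of work expresses particular samplers as involutive kernels, and Theorem 4.1 goes in the opposite direction. Zinkov and Shan [24] also treat inference as program transformation. Their MCMC transformations output a program that denotes the transition kernel, whereas ours denotes the original model.

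Several ingredients of Algorithm 1 are known. Treating a proposal as an auxiliary variable is a standard view of MH [20]. Unused variables that assist a change of branch are the pseudo-priors of Carlin and Chib [5], which Godsill [12] relates to reversible jump. Writing the new state and then erasing the old one by the inverse map is Bennett's method [3]. We combine these so that a sampler that knows nothing of the kernel performs every step. The gap bounds use the comparison method of [11].

Lemma B.1 handles precomputed information by repeating an experiment many times, a standard technique in cryptography; see [6] and the references there. Cook et al. [7] study in-place computation and its connection with routing on the hypercube, which also underlies Proposition 5.3. Their cryptographic barrier concerns one-way permutations, while our matchings are their own inverses.

## 7 Summary

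We have shown that per-variable lists let one fixed sampler imitate every discrete involutive kernel, with a constant loss in spectral gap, and that two lists suffice. With one list, stack addresses or seeds, the loss for reversible samplers can be exponential under every small rewriting that does not read the observation.

Two questions remain open. The completeness theorem does not cover involutions of real-valued draws, whose acceptance ratios involve Jacobians. The lower bound uses a black-box primitive, and we do not know whether it holds for explicit circuits under a standard hardness assumption.

## A Proof of Theorem 4.1

### A.1 Semantics and reduced runs

Every branch of S\* executes S on the original variables. The remaining code writes only to fresh variables, contains no observation, and terminates with probability 1. This proves the equality of semantics.

Write z = (s, u, b) for an element of Z × {0, 1}, and put μ(z) = π(s)q(u | s)/2. The reduced runs are as follows, with the digits omitted from the list of x.

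| Reduced run | List of x | List of y | Posterior probability |
|---|---|---|---|
| (0, s) | s | empty | π(s)/4 |
| (1, z) | z | h\*(z) | μ(z)/4 |
| (2, z) | h\*(z) | z | μ(z)/4 |
| (3, s) | empty | s | π(s)/4 |

Let ρ₀ be the probability that at least one digit is redrawn. If this happens, the new phase is uniform, whatever the old digits were. Otherwise the phase is unchanged.

The digits have a uniform prior and a symmetric proposal, so they cancel from the acceptance ratio. The rest of the step depends on them only through the phases. Hence the reduced runs form an MH chain, which proposes each of the other phases with probability ρ₀/4. Equation (1) applies to this chain.

In case (a), ρ₀ = 1 and all other values are kept. Put η = 1/16.

In case (b), ρ₀ = 1 − (1 − ρ)^m ≥ 1 − exp(−1). There are at most 2N + 2 other values, and (1 − ρ)^{2N+2} ≥ exp(−1). Put η = (1 − exp(−1))·exp(−1)/16, which exceeds 1/70.

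In both cases, the probability of proposing a given different phase and keeping all reused values is at least 4η. It suffices to prove that the reduced chain has gap at least ηγ/20.

### A.2 The spectral gap

**Lemma A.1.** *For z = (s, u, b),*

- *J((0, s), (1, z)) ≥ ημ(z);*
- *J((3, s), (2, z)) ≥ ημ(z);*
- *J((1, z), (2, h\*z)) ≥ η·min{μ(z), μ(h\*z)}.*

*Proof.* We may assume that the right-hand sides are positive.

To go from (0, s) to (1, z), the proposal can change the phase, keep s, and draw u and b afresh. The Dirac draws are then fresh as well. This has probability at least 4η·q(u | s)/2. To return, it can change the phase and keep s, which has probability at least 4η. Both terms of the minimum in (1) are therefore at least ημ(z). The second claim is symmetric.

Since h\*h\*z = z, the runs (1, z) and (2, h\*z) have the same two lists. Each is thus proposed from the other with probability at least 4η, and (1) gives the third claim. ∎

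Let f be a square-integrable function of reduced runs, and let f_c be its restriction to phase c. Set f = 0 on runs that violate φ; they have weight zero in every sum below. Define

G₁ = Σ_z μ(z)(f₀(s) − f₁(z))²,

G₂ = Σ_z min{μ(z), μ(h\*z)}(f₁(z) − f₂(h\*z))²,

G₃ = Σ_z μ(z)(f₂(z) − f₃(s))²,

and G = G₁ + G₂ + G₃. The pairs of runs in these sums are all distinct, so Lemma A.1 gives 𝓔(f) ≥ ηG.

**Lemma A.2.** *Var(f) ≤ 20G/γ.*

*Proof.* Let s\* be the first component of h\*z. Then

f₀(s) − f₃(s\*) = [f₀(s) − f₁(z)] + [f₁(z) − f₂(h\*z)] + [f₂(h\*z) − f₃(s\*)].

Square this identity, apply Cauchy–Schwarz, and sum with weights min{μ(z), μ(h\*z)}. Since h\* is a bijection, the result is at most 3G.

The terms with b = 0 sum to D₀/2, and those with b = 1 sum to D₁/2, where

D₀ = Σ_s π(s)(f₀(s) − f₃(s))²,

D₁ = Σ_{(s,u)} ν(s, u)(f₀(s) − f₃(s′))².

Here (s′, u′) = h(s, u) and ν(s, u) = min{π(s)q(u | s), π(s′)q(u′ | s′)}. Thus D₀ + D₁ ≤ 6G.

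The Dirichlet form of the given kernel at f₀ is

½ Σ ν(s, u)(f₀(s) − f₀(s′))² ≤ D₁ + Σ ν(s, u)(f₃(s′) − f₀(s′))² ≤ D₁ + D₀.

The last step uses ν(s, u) ≤ π(s′)q(u′ | s′) and the fact that h is a bijection.

Subtract a constant from f so that f₀ has mean zero under π. Put R = (G/γ)^{1/2}, so that R ≥ G^{1/2}. The gap of the given kernel yields ‖f₀‖ ≤ √6·R. The triangle inequality in L²(π) and L²(μ) then gives

‖f₁‖ ≤ ‖f₀‖ + G₁^{1/2} ≤ (√6 + 1)R,

‖f₃‖ ≤ ‖f₀‖ + D₀^{1/2} ≤ 2√6·R,

‖f₂‖ ≤ ‖f₃‖ + G₃^{1/2} ≤ (2√6 + 1)R.

Therefore Var(f) ≤ ¼ Σ_c ‖f_c‖² ≤ ¼(62 + 6√6)R² ≤ 20R². ∎

Together the two lemmas give 𝓔(f) ≥ (ηγ/20)·Var(f), which proves the theorem. ∎

## B Proof of Theorem 5.1

Put M = 2ⁿ, k = ℓ + n + 1 and ε = (8T³ + 2kT)/M. There are dM/2 edges.

We may assume that k(T + 1) ≤ M/4. Otherwise ε > 1/4 and the bound is negative for κ ≥ 2, while for κ = 1 the error is exactly 1/2.

Choose g₁, …, g_d independently and uniformly at random.

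### B.1 Guessing an edge

A call g_r(v) *reveals* the edge (r, {v, g_r(v)}). A *guesser* is a randomized procedure, fixed independently of g, that makes at most T calls and may output a candidate edge. For a fixed g and an edge e of g, let w(e) be the probability that the guesser outputs e without having revealed it.

**Lemma B.1.** *For any guesser and any θ > 0, with probability at least 1 − 2⁻ᵏ over g,*

Σ_e min{w(e), θ} ≤ 4/M + k(T + 1)θ.

*Proof.* Run the guesser k times on the same g with independent randomness. After each trial, check its output with one more call. A trial *succeeds* if its output is an edge that was not revealed before this check, either in this trial or in an earlier one.

Before any check, fewer than k(T + 1) edges have been revealed. Given the history, each matching is uniform on the points that are not yet matched by its revealed edges. The trial therefore succeeds with conditional probability at most 1/(M − 2k(T + 1) + 1) ≤ 2/M. So all k trials succeed with probability at most (2/M)ᵏ.

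Now fix a g that violates the inequality. Given the earlier trials, a trial succeeds with probability Σ w(e), summed over the edges that they did not reveal. At most k(T + 1) edges are omitted, so this is at least

Σ_e min{w(e), θ} − k(T + 1)θ > 4/M.

For such a g, all trials succeed with probability at least (4/M)ᵏ. Comparing the two bounds shows that these g have probability at most 2⁻ᵏ. ∎

Below we associate two guessers, each with one value of θ, with each pair in the family. By a union bound, Lemma B.1 holds for all of them except with probability 2^{ℓ+1−k} = 2⁻ⁿ. Fix a g for which it does, a pair (S, Q) that is T-bounded for g, and kernels K_e based on Q.

### B.2 Gates

A run *sights* the argument of each call just before the call, and the result just after it. Finally it sights its output. It has at most T sightings.

Let t be a run whose output lies in e. Its *gate* is the endpoint of e that it sights first. Its *head* is the execution up to that sighting. No call made in the head has an endpoint of e as its argument, so the head does not reveal e.

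Under the prior, the output lies in e with probability 2/M. Hence π_e is M/2 times the prior restricted to that event.

**Lemma B.2.** *Let δ(e) be the probability under π_e that the gate differs from the output. The average of δ(e) over the edges is at most 1/d + ε.*

*Proof.* Consider a run with output v, at the moment when it first sights v. At most one edge at v has been revealed, namely by a call that has just returned v.

Let L(e) be the prior probability of the following event: the output lies in e, the gate differs from the output, and e is still unrevealed when the output is first sighted. By the previous paragraph,

Σ_e (2/M)·δ(e) ≤ 1 + Σ_e L(e).

The first guesser picks i, j ∈ {1, …, T} and r ∈ {1, …, d} uniformly. It executes S until the j-th sighting. If i < j, it outputs r together with the i-th and j-th sighted points.

On the event that defines L(e), some choice of (i, j, r) makes it output e without revealing e. Thus L(e) ≤ dT²·w(e). Also L(e) ≤ 2/M. Lemma B.1 with θ = 2/(MdT²) gives

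Σ_e L(e) ≤ (4dT² + 2k(T + 1))/M.

The average of δ(e) is at most (1 + Σ_e L(e))/d. Since (T + 1)/d ≤ T, this is at most 1/d + ε. ∎

**Lemma B.3.** *Let χ(e) be the probability that one step of K_e, started from π_e, changes the gate. The average of χ(e) over the edges is at most ε.*

*Proof.* Suppose first that Q is order preserving. Let t and t′ be runs with outputs in e. Say that t *leads* t′ if every address in the head of t′ that occurs in t occurs in the head of t.

One of the two runs leads the other. Otherwise some address α lies in the head of t′ and after the head of t, and some address α′ lies in the head of t and after the head of t′. Then α precedes α′ in t′ but follows it in t, which is impossible.

Let F be the set of pairs of runs (t, t′) such that both outputs lie in e, the gates differ, and t leads t′. Let P be the law of (t, t′) when t is drawn from the prior and t′ from Q(t, ·).

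By reversibility, two consecutive states of the stationary chain have a symmetric joint law. So χ(e) is at most twice the probability of F under that law. Pairs in F have t ≠ t′, and therefore

χ(e) ≤ 2·(M/2)·T·P(F).  (3)

The second guesser picks i, j and r uniformly, as before. It executes S from the prior until the i-th sighting. It then draws ξ and executes the proposal until the j-th sighting, treating the truncated execution as the old run. It outputs r together with the two points at which it stopped. It makes at most T calls.

Couple this guesser with P by using the same random numbers. Suppose that (t, t′) ∈ F, that i and j index the sightings of the two gates, and that r is the index of the matching of e. The first execution is then the head of t.

The second execution is the head of t′, by induction on its draws. Indeed, t leads t′, so each address met either occurs in the head of t or does not occur in t at all. In both cases the truncated run gives the proposal the same information as the full run.

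The gates differ and neither head reveals e. The guesser therefore outputs e without revealing it, and so P(F) ≤ dT²·w(e). With (3), this gives

χ(e) ≤ MdT³·w(e).  (4)

If Q is seed based, let F be the event that both outputs lie in e and the gates differ. Then (3) holds even without the factor 2. The second guesser now draws (ω, ω′), which needs no calls. It executes S on ω until the i-th sighting and on ω′ until the j-th, and outputs as before. Again P(F) ≤ dT²·w(e), and (4) follows.

Since χ(e) ≤ 1, Lemma B.1 with θ = 1/(MdT³) gives Σ_e χ(e) ≤ 4dT³ + k(T + 1). Dividing by dM/2 proves the claim. ∎

### B.3 The error

Let t₁, …, t_κ be the stationary chain for an edge e. Let f̂ be the frequency with which its output equals the endpoint a. Let I be 1 if the gate of t₁ is a, and 0 otherwise.

The output of t_i can differ from the gate of t₁ only if it differs from the gate of t_i, or if the gate changed in one of the first i − 1 steps. Hence

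E|f̂ − I| ≤ δ(e) + (κ − 1)χ(e).

Since |I − 1/2| = 1/2, the triangle inequality gives

err(e, κ) ≥ 1/2 − δ(e) − (κ − 1)χ(e).

By Lemmas B.2 and B.3, the average of the right-hand side over the edges is at least 1/2 − 1/d − κε. This proves the theorem. ∎

## C Proof of Proposition 5.3

The rewriting makes all its draws through one variable. It draws a uniform *clock* (r, i) ∈ {1, …, d} × {0, …, λ − 1}, and then n fair bits. It undoes the first i toggles of g_r on these bits and outputs the result v, which is uniform.

Runs correspond to triples (v, r, i), and the posterior is uniform on those with v ∈ A. The proposal is symmetric, so it is accepted whenever its output lies in A.

Call the following pairs of runs *links*, provided that both outputs lie in A:

- (v, r, i) and (v, r, i + 1), for i < λ − 1;
- (v, r, 0) and (v, 1, 0), for r ≠ 1;
- (v, r, λ − 1) and (g_r(v), r, 0).

These pairs are distinct. The two runs of a link differ only in the clock and in at most one bit. With ρ = 1/n, each is therefore proposed from the other with probability at least

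(ρ/(dλ))·(ρ/2)·(1 − ρ)^{n−1} ≥ τ, where τ = exp(−1)/(2n²dλ).

Given a function f, let W be the sum of its squared differences over all links. Then 𝓔(f) ≥ τW/(|A|dλ). Let W_v be the part of W that comes from links whose two runs both have output v, and put F(v) = f(v, 1, 0).

Every run with output v is joined to (v, 1, 0) by at most λ such links. By Cauchy–Schwarz, (f(v, r, i) − F(v))² ≤ λW_v. If v and v′ = g_r(v) lie in A, it follows that

(F(v) − F(v′))² ≤ 3[ λW_v + (f(v, r, λ − 1) − f(v′, r, 0))² + λW_{v′} ].

Summing over v and r with weight 1/(2d|A|) shows that the Dirichlet form of K_A at F is at most 3λW/|A|. Therefore

Var(f) ≤ 2Var(F) + 2λW/|A| ≤ 8λW/(γ|A|).

The gap is thus at least τγ/(8dλ²) ≥ γ/(44n²d²λ³). ∎
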